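\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\begin{document}

\title{A Short Proof for Infinite-Horizon CVaR-based Safety Analysis
with Compact Controls and Continuous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei, Fau{\ss}, and Chapman showed that value iteration on an augmented state
space solves the problem of minimizing the Conditional Value-at-Risk (CVaR) of
the supremum of stage costs over an infinite horizon. We give a short,
self-contained proof under their assumptions: Borel spaces, a compact control
space, continuous dynamics, a weakly continuous disturbance kernel, and a
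bounded, non-negative, continuous stage cost. We label the controls by real
numbers and take the upper limit of the smallest minimizers that the algorithm
produces. This formula gives an optimal stationary policy, and it replaces both
the measurable selection theorem and the lemma for exchanging a limit with a
minimum. We also show that a single value iteration serves all thresholds and
risk levels.
\end{abstract}

\section{Introduction}

Stochastic safety analysis traditionally asks how likely a system is to leave a
safe region \cite{abate}. One may also ask how far it goes when it does leave.
Chapman, Fau{\ss}, and Smith measure this by the CVaR of the largest stage cost
along a trajectory, and they solve the resulting control problem on a finite
horizon by adding the running maximum to the state \cite{cfs}.

Wei, Fau{\ss}, and Chapman treat the infinite horizon \cite{wfc}. Their main
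theorem \cite[Th.~2]{wfc} assumes compact controls, continuous data, and a
bounded non-negative cost (Assumption~\ref{ass} below). It says that, for each
threshold $s$, value iteration converges to the least expected amount by which
the supremum cost exceeds $s$.

The hard direction is to find a stationary policy that does as well as the limit
of the iterates. In \cite{wfc} this takes three steps. Lower semi-continuity and
inf-compactness are established for the functions being minimized. The limit is
exchanged with the minimum, by \cite[Lemma~4.2.4]{hll}, to get an optimality
equation. A measurable selection theorem \cite[Prop.~7.33]{bs} is then applied
to that equation. To compare policies, \cite{wfc} also expands finite-horizon
costs into iterated integrals and proves two further lemmas by induction.

A second route writes the running maximum as the sum of its increments, as is
done for episodic problems in \cite{nagele}. This gives a total-cost problem
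with non-negative costs, for which there is a general theory
\cite{strauch,schal,bs,fkz}. However, the work is then done inside that theory,
whose results on value iteration and stationary policies again rely on
compactness arguments and selection theorems. For instance, \cite{fkz} uses the
Arsenin--Kunugui theorem.

We reverse the order: the control law comes first, and the optimality equation
follows from it. Under Assumption~\ref{ass}, the argument has two parts.
\begin{enumerate}
\item The iterates are continuous, although their limit need not be. If the
controls are real numbers, then the smallest minimizer $k_t$ at iteration $t$ is
Borel measurable, and hence so is $\limsup_t k_t$. One inequality shows that
this law satisfies the optimality equation. A Cantor-set labeling handles every
compact control space (Theorem~\ref{thm1}).
\item A one-step identity for expectations compares this law with all policies,
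including those that use the whole history (Theorem~\ref{thm2}).
\end{enumerate}
The proofs use monotone convergence and three elementary facts, which we prove
in the Appendix. They recover Theorems~1 and~2 and Corollary~1 of \cite{wfc} in
full. In addition, the family of value iterations in \cite{wfc} collapses to the
one with $s=0$ (Corollary~\ref{cor}).

Several ingredients are borrowed. The model, the algorithm, and the main theorem
are those of \cite{wfc}. Bounding all policies from below and one policy from
above is the classical verification scheme \cite{strauch}, also used in
\cite{wfc}. The closest antecedent of our construction is the principle that
cluster points of finite-horizon optimal controls are optimal, found in
Sch\"al \cite{schal} and Bertsekas \cite{bert}. Upper and lower limits are a
known way to obtain measurable cluster points \cite{ks}, and choosing the least
real label of a closed set is folklore. Storing the CVaR threshold in the
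initial state follows the cumulative-cost work \cite{bo}, and the expected
maximum with a variable initial value appears, with discounting, in \cite{vbw}.
Our contribution is to combine these devices so that neither a selection theorem
nor an exchange lemma is needed.

Section~\ref{pre} collects preliminaries, and Sections~\ref{prob} and~\ref{aug}
set up the problem. The proofs are in Section~\ref{theory}, followed by an
example in Section~\ref{ex} and conclusions in Section~\ref{conc}.

\section{Preliminaries}\label{pre}

\subsection{Notation}

We write $\mathbb{N}_0=\{0,1,\dots\}$, $a\vee b=\max\{a,b\}$, and
$a^+=a\vee 0$. A Borel space is a Borel subset of a Polish space, and l.s.c.\
stands for lower semi-continuous. A stochastic kernel $p(\cdot|a)$ is
\emph{weakly continuous} if $a\mapsto\int g(w)\,p(\mathrm{d}w|a)$ is continuous
for every bounded continuous $g$.

\subsection{Conditional Value-at-Risk}

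For a bounded random variable $Y$ and a level $\alpha\in(0,1]$, we take the
formula of Rockafellar and Uryasev \cite{ru} as the definition:
\begin{equation}\label{cvar}
\CVaR_\alpha(Y)\coloneqq\inf_{s\in\mathbb{R}}
\Big(s+\tfrac1\alpha E\big[(Y-s)^+\big]\Big).
\end{equation}

\subsection{Three Elementary Facts}

Let $A$ and $D$ be metric spaces, and let $B$ be a non-empty compact metric
space.

\begin{fact}\label{f1}
If $g:A\times B\to\mathbb{R}$ is continuous, then so is
$a\mapsto\min_{b\in B}g(a,b)$.
\end{fact}

\begin{fact}\label{f2}
If $g:A\times D\to\mathbb{R}$ is bounded and continuous, and $p$ is a weakly
continuous kernel on $D$ given $A$, then
$a\mapsto\int_D g(a,w)\,p(\mathrm{d}w|a)$ is continuous.
\end{fact}

\begin{fact}\label{f3}
There are a compact set $K\subset\mathbb{R}$ and a continuous surjection
$\varphi:K\to B$.
\end{fact}

All three are standard; see \cite[Ch.~7]{bs} for the first two and
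\cite[Th.~4.18]{kechris} for the third.

\section{Problem Statement}\label{prob}

The model is that of \cite{wfc}. States, controls, and disturbances lie in
non-empty Borel spaces $S$, $C$, and $D$, and
\[
X_{t+1}=f(X_t,U_t,W_t),\qquad t\in\mathbb{N}_0.
\]
Given the past up to and including $(X_t,U_t)$, the disturbance $W_t$ has law
$p(\cdot|X_t,U_t)$. The stage cost is $c:S\times C\to\cZ\coloneqq[0,\bar c]$,
where $0<\bar c<\infty$. The functions $f,c$ and the kernel $p$ are Borel
measurable.

With $Y\coloneqq\sup_{t\in\mathbb{N}_0}c(X_t,U_t)$, the goal is to find
\begin{equation}\label{core}
V_\alpha^*(x)\coloneqq\inf_{\pi\in\Pi}\CVaR^\pi_{\alpha,x}(Y),
\end{equation}
where $x$ is the initial state and $\Pi$ is the policy class defined next. The
sublevel sets of $V_\alpha^*$ are the \emph{risk-averse safe sets} of
\cite{wfc}.

\section{State-Space Augmentation Approach}\label{aug}

\subsection{The Augmented System}

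Let $Z_{t+1}=Z_t\vee c(X_t,U_t)$ with $Z_0\in\cZ$. The augmented state
$\Xi_t\coloneqq(X_t,Z_t)$ lies in $\bar S\coloneqq S\times\cZ$, whose points we
write as $\xi=(x,z)$. Note that $Z_t\uparrow Z\coloneqq Z_0\vee Y$. For a
bounded Borel function $h$ on $\bar S$, put
\[
\Phi(h)(\xi,u)\coloneqq
\int_D h\big(f(x,u,w),\,z\vee c(x,u)\big)\,p(\mathrm{d}w|x,u).
\]
The operator $\Phi$ preserves order.

A \emph{policy} is a sequence of Borel stochastic kernels on $C$, the $t$th of
which gives the law of $U_t$ given $(\Xi_0,U_0,\dots,\Xi_t)$. The class $\Pi$
consists of the \emph{stationary} policies, which draw $U_t$ from
$\mu(\cdot|\Xi_t)$ for one fixed kernel $\mu$. A Borel map $\kappa:\bar S\to C$
defines the policy $\pi_\kappa\in\Pi$ with $U_t=\kappa(\Xi_t)$.

\subsection{Expectations}

A policy $\pi$ and an initial point $\xi$ determine the law of the whole process
(Ionescu-Tulcea; see \cite[Prop.~7.28]{bs}). We denote its expectation by
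$E^\pi_\xi$, and $\CVaR^\pi_{\alpha,x}$ is \eqref{cvar} computed with
$E^\pi_{(x,0)}$. By the definition of this law, $\Phi(h)(\Xi_t,U_t)$ is the
conditional expectation of $h(\Xi_{t+1})$ given $(\Xi_0,U_0,\dots,\Xi_t,U_t)$.
Hence, for every bounded Borel $h$,
\begin{equation}\label{step}
E^\pi_\xi\big[h(\Xi_{t+1})\big]=E^\pi_\xi\big[\Phi(h)(\Xi_t,U_t)\big].
\end{equation}

\subsection{Outline of Theory}

For $s\in\mathbb{R}$, define
\[
J_s^\pi(\xi)\coloneqq E^\pi_\xi\big[(Z-s)^+\big],\qquad
J_s(\xi)\coloneqq\inf_{\pi\in\Pi}J^\pi_s(\xi).
\]
Since $Z=Y$ when $Z_0=0$, swapping the infima in \eqref{cvar} and \eqref{core}
gives
\begin{equation}\label{outer}
V_\alpha^*(x)=\inf_{s\in\mathbb{R}}\Big(s+\tfrac1\alpha J_s(x,0)\Big).
\end{equation}
It therefore suffices to find $J_s$. Theorem~\ref{thm1} extracts a limit $v^s$
and a control law from value iteration, and Theorem~\ref{thm2} identifies $v^s$
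with $J_s$.

\section{Theoretical Results}\label{theory}

The hypotheses and the algorithm are exactly those of \cite{wfc}.

\begin{assumption}\label{ass}
The space $C$ is compact, the functions $f$ and $c:S\times C\to\cZ$ are
continuous, and the kernel $p$ is weakly continuous.
\end{assumption}

\begin{algorithm}[Value iteration]\label{alg}
For $s\in\mathbb{R}$, set $v_0^s(x,z)\coloneqq(z-s)^+$ and
\[
v^s_{t+1}(\xi)\coloneqq\inf_{u\in C}\Phi(v^s_t)(\xi,u),\qquad t\in\mathbb{N}_0.
\]
\end{algorithm}

Fix a compact $K\subset\mathbb{R}$ and a continuous surjection
$\varphi:K\to C$, as in Fact~\ref{f3}. If $C\subset\mathbb{R}$, one can take
$K=C$ and let $\varphi$ be the identity.

\begin{theorem}[Analysis of Algorithm~\ref{alg}]\label{thm1}
Suppose that Assumption~\ref{ass} holds and $s\in\mathbb{R}$.
\begin{itemize}
\item[\textbf{a)}] The functions $v_t^s$ and $\Phi(v_t^s)$ are continuous, and
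$0\le v_t^s\le v^s_{t+1}\le(\bar c-s)^+$. The pointwise limit
$v^s\coloneqq\lim_t v_t^s$ exists and is l.s.c.
\item[\textbf{b)}] Let $k_t^s(\xi)$ be the smallest $a\in K$ that minimizes
$\Phi(v_t^s)(\xi,\varphi(a))$. Then
\begin{equation}\label{law}
\kappa^s(\xi)\coloneqq\varphi\Big(\limsup_{t\to\infty}k_t^s(\xi)\Big)
\end{equation}
is Borel measurable, and for all $\xi\in\bar S$,
\begin{equation}\label{opt}
v^s(\xi)=\min_{u\in C}\Phi(v^s)(\xi,u)=\Phi(v^s)(\xi,\kappa^s(\xi)).
\end{equation}
\end{itemize}
\end{theorem}

\begin{IEEEproof}
We drop the superscript $s$.

\textbf{a)} The function $v_0$ is continuous with values in $[0,(\bar c-s)^+]$.
These properties pass from $v_t$ to $\Phi(v_t)$ by Fact~\ref{f2}, and from
$\Phi(v_t)$ to $v_{t+1}$ by Fact~\ref{f1}. We have $v_1\ge v_0$ because
$z\vee c(x,u)\ge z$. Since the recursion preserves order, $v_{t+1}\ge v_t$ for
all $t$. Thus $v=\sup_t v_t$ is a supremum of continuous functions, so it is
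l.s.c.

\textbf{b)} The minimizers at $\xi$ form a non-empty compact subset of $K$, so
$k_t(\xi)$ exists, and
\begin{equation}\label{greedy}
\Phi(v_t)\big(\xi,\varphi(k_t(\xi))\big)=v_{t+1}(\xi).
\end{equation}
If $\xi_j\to\xi$, then by \eqref{greedy} and continuity, every cluster point of
$(k_t(\xi_j))_j$ is a minimizer at $\xi$, and so is at least $k_t(\xi)$. Hence
$k_t$ is l.s.c. It follows that $\limsup_t k_t$, which takes values in $K$, is
Borel measurable, and so is $\kappa$.

Fix $\xi$ and $n$. For $t\ge n$, we have $v_n\le v_t$, so \eqref{greedy} gives
\[
\Phi(v_n)\big(\xi,\varphi(k_t(\xi))\big)\le v_{t+1}(\xi)\le v(\xi).
\]
Let $t\to\infty$ along a subsequence on which $k_t(\xi)$ tends to its upper
limit. By continuity, $\Phi(v_n)(\xi,\kappa(\xi))\le v(\xi)$. Combining this
with the definition of $v_{n+1}$, we have, for all $u\in C$,
\[
\Phi(v_n)(\xi,\kappa(\xi))\le v(\xi),\qquad
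v_{n+1}(\xi)\le\Phi(v_n)(\xi,u).
\]
Now let $n\to\infty$. Monotone convergence yields
$\Phi(v)(\xi,\kappa(\xi))\le v(\xi)\le\Phi(v)(\xi,u)$, which is \eqref{opt}.
\end{IEEEproof}

The next result contains the main theorem of \cite{wfc}.

\begin{theorem}[$v^s=J_s$]\label{thm2}
Suppose that Assumption~\ref{ass} holds and $s\in\mathbb{R}$. Then $v^s=J_s$ on
$\bar S$. More precisely,
\begin{equation}\label{sandwich}
J_s^{\pi_\kappa}=v^s\le J_s^\pi
\end{equation}
for every policy $\pi$, stationary or not, and every Borel $\kappa:\bar S\to C$
with $\Phi(v^s)(\xi,\kappa(\xi))=v^s(\xi)$ for all $\xi$. The law \eqref{law} is
one such $\kappa$.
\end{theorem}

\begin{IEEEproof}
Drop the superscript $s$, and fix $\xi$. For any policy $\pi$, the identity
\eqref{step} and the bound $\Phi(v_n)(\cdot,u)\ge v_{n+1}$ give
$E^\pi_\xi[v_{n+1}(\Xi_t)]\le E^\pi_\xi[v_n(\Xi_{t+1})]$. Applying this $N$
times,
\begin{equation}\label{lower}
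v_N(\xi)\le E^\pi_\xi\big[v_0(\Xi_N)\big].
\end{equation}
Under $\pi_\kappa$, the identity \eqref{step} with $h=v$ shows that
$E^{\pi_\kappa}_\xi[v(\Xi_t)]$ does not depend on $t$. Since $v_0\le v$,
\begin{equation}\label{upper}
E^{\pi_\kappa}_\xi\big[v_0(\Xi_N)\big]\le
E^{\pi_\kappa}_\xi\big[v(\Xi_N)\big]=v(\xi).
\end{equation}
Under every policy, $v_0(\Xi_N)=(Z_N-s)^+\uparrow(Z-s)^+$ almost surely. By
monotone convergence, \eqref{lower} and \eqref{upper} give
$J_s^{\pi_\kappa}(\xi)\le v(\xi)\le J_s^\pi(\xi)$. Taking $\pi=\pi_\kappa$
proves \eqref{sandwich}. Theorem~\ref{thm1} supplies a suitable $\kappa$, and
$\pi_\kappa\in\Pi$, so $J_s=v$.
\end{IEEEproof}

This completes the proof of the main theorem. We now return to the CVaR problem,
for which only the iteration with $s=0$ is needed.

\begin{corollary}[One iteration for all thresholds]\label{cor}
Suppose that Assumption~\ref{ass} holds. For $s\in\cZ$ and $(x,z)\in\bar S$,
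\begin{equation}\label{shift}
\begin{aligned}
v^s(x,z)&=v^0(x,z\vee s)-s,\\
\kappa^s(x,z)&=\kappa^0(x,z\vee s).
\end{aligned}
\end{equation}
For $\alpha\in(0,1]$ and $x\in S$,
\begin{equation}\label{final}
V_\alpha^*(x)=\min_{s\in\cZ}\Big(s+\tfrac1\alpha\big(v^0(x,s)-s\big)\Big).
\end{equation}
If $s^*$ attains this minimum, then the stationary policy
$U_t=\kappa^0(X_t,Z_t\vee s^*)$ minimizes $\CVaR^\pi_{\alpha,x}(Y)$ over all
policies.
\end{corollary}

\begin{IEEEproof}
Let $\sigma(x,z)\coloneqq(x,z\vee s)$. Then $v_0^s=v_0^0\circ\sigma-s$. If
$v_t^s=v_t^0\circ\sigma-s$, then
\[
\Phi(v_t^s)(\xi,u)=\Phi(v_t^0)(\sigma(\xi),u)-s,
\]
because $(z\vee c(x,u))\vee s=(z\vee s)\vee c(x,u)$. Minimizing over $u$ gives
$v^s_{t+1}=v^0_{t+1}\circ\sigma-s$ and $k_t^s=k_t^0\circ\sigma$. By induction
these hold for all $t$, and \eqref{shift} follows.

Next, consider $L(s)\coloneqq s+J_s(x,0)/\alpha$ for $s\in\mathbb{R}$. It is
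continuous, since $s\mapsto J_s(x,0)$ is $1$-Lipschitz. As $0\le Y\le\bar c$, we
have $L(s)=s\ge L(\bar c)$ for $s\ge\bar c$, and
$L(s)=L(0)+s(1-1/\alpha)\ge L(0)$ for $s\le0$. So the infimum in \eqref{outer}
is attained in $\cZ$, and \eqref{final} follows from Theorem~\ref{thm2} and
\eqref{shift}.

Finally, \eqref{cvar} and \eqref{sandwich} show that every policy has CVaR at
least $\inf_s L(s)=L(s^*)$. The stated policy is $\pi_\kappa$ with
$\kappa=\kappa^{s^*}$, and choosing $s=s^*$ in \eqref{cvar} shows that its CVaR
is at most $L(s^*)$.
\end{IEEEproof}

\begin{remark}[Policy synthesis]
The process $Z_t\vee s^*$ obeys the same recursion as $Z_t$. One may therefore
apply the single law $\kappa^0$ for every $x$ and $\alpha$, and start the
running maximum at $s^*$ instead of $0$. By comparison, the numerical study in
\cite{wfc} uses a separate iteration for each of 21 values of $s$.
\end{remark}

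\section{Example}\label{ex}

The following system shows that the limit in \eqref{law} cannot be replaced by a
finite stage. Let $S=C=K=\cZ=[0,1]$, let $\varphi$ be the identity, let $D$ be a
single point, and take $s=0$ and
\[
f(x,u,w)=\min\{1,\,2x\vee(1-u)\},\quad c(x,u)=(2x-1)^+.
\]
Assumption~\ref{ass} holds. From any positive state, the system reaches $1$
whatever the controls are, and only $u=1$ keeps it at the origin. By induction,
with $u=1$ as a minimizer at each step,
\[
v_t^0(x,z)=z\vee\min\{1,\,2^tx-1\}.
\]
Thus $v^0(0,z)=z$, while $v^0(x,z)=1$ for $x>0$. The iterates are continuous and
their limit is not.

At $\xi=(0,0)$, we have $\Phi(v_t^0)(\xi,u)=v_t^0(1-u,0)$, which vanishes
exactly when $u\ge1-2^{-t}$. So $k_t^0(0,0)=1-2^{-t}$. Used as a stationary law
from $(0,0)$, each $k_t^0$ leaves the origin and incurs the worst possible cost,
$Y=1$. In contrast, \eqref{law} gives $\kappa^0(0,0)=1$ and the optimal cost
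$Y=0$.

\section{Conclusions}\label{conc}

Under Assumption~\ref{ass}, the upper limit of the smallest minimizers in value
iteration defines an optimal stationary policy, and the convergence theorem of
\cite{wfc} follows from two inequalities. The argument uses the continuity of
the iterates, so it does not replace the general theory for models that are only
semi-continuous. It also gives no rate of convergence, and Section~\ref{ex}
shows that the convergence need not be uniform.

\section*{Appendix}

\begin{IEEEproof}[Proof of Fact~\ref{f1}]
Let $a_j\to a$. The function $g$ is uniformly continuous on the compact set
$\{a,a_1,a_2,\dots\}\times B$. Hence $g(a_j,\cdot)\to g(a,\cdot)$ uniformly, and
the minima converge.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Fact~\ref{f2}]
Let $a_j\to a$, and let $g_m(w)$ be the minimum of $g(\cdot,w)$ over the compact
set $\{a,a_m,a_{m+1},\dots\}$. Each $g_m$ is bounded, is continuous by
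Fact~\ref{f1}, and satisfies $g_m\le g(a_j,\cdot)$ for $j\ge m$. By weak
continuity,
\[
\liminf_{j\to\infty}\int g(a_j,w)\,p(\mathrm{d}w|a_j)
\ge\int g_m(w)\,p(\mathrm{d}w|a).
\]
Since $g_m\uparrow g(a,\cdot)$, the right side tends to
$\int g(a,w)\,p(\mathrm{d}w|a)$ as $m\to\infty$. The same argument for $-g$
bounds the upper limit.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Fact~\ref{f3}]
Rescale the metric $d$ of $B$ so that $d\le1$, and let $(b_i)$ be a dense
sequence. The map $\iota(b)\coloneqq(d(b,b_i))_i$ is a continuous injection of
the compact space $B$ into $[0,1]^{\mathbb{N}}$, so it is a homeomorphism onto
its closed image. Each point of the Cantor set $\Delta$ is
$\sum_{j\ge1}2\epsilon_j3^{-j}$ for unique digits $\epsilon_j\in\{0,1\}$, which
depend continuously on the point. Split the indices $j$ into infinitely many
infinite sets, and read the digits in each set as a binary expansion. This
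defines a continuous surjection $\beta:\Delta\to[0,1]^{\mathbb{N}}$. Take
$K\coloneqq\beta^{-1}(\iota(B))$ and $\varphi\coloneqq\iota^{-1}\circ\beta|_K$.
\end{IEEEproof}

\end{document}
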